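# On the Fat Helly Problem: Short Certificates and Optimal Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that any $h$ or fewer members of a finite family of convex bodies in $\mathbb R^d$ contain a common translate of a Minkowski convex combination of $k$ given bodies. If $h\ge d+k$, the same is known to hold for the whole family. For smaller $h$ the combination may have to be shrunk by a factor $1-\varepsilon$. We show that the worst-case loss $\varepsilon$ is of order
$$\min\left\{1,\sqrt{\frac{d\,\ln(k/h)}{h\,\ln(h/d)}}\right\}$$
whenever $d\ge2$ and $2d\le h\le\min\{ck,2^d\}$, where $c>0$ is an absolute constant. When all bodies are polytopes and the members of the family are given by inequalities, a randomized polynomial-time algorithm attains this bound. The upper bound extends to covering and intersection problems.

## 1. Introduction

Let $\mathcal K^d$ be the set of *convex bodies* in $\mathbb R^d$, that is, of nonempty compact convex sets. A *mixture* of given *test bodies* $A_1,\dots,A_k\in\mathcal K^d$ is a set $a+\zeta_1A_1+\dots+\zeta_kA_k$, where $a\in\mathbb R^d$ and the $\zeta_i$ are nonnegative with sum $1$. Brieden and Gritzmann [3] proved the following "fat" version of Helly's theorem [7]:

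*If any $d+k$ or fewer members of a finite subfamily of $\mathcal K^d$ contain a common mixture, then all its members do.*

The case $k=1$ is due to Vincensini [23] and Klee [9]. The associated algorithmic task, called FAT HELLY in [3], is to find either a common mixture or a *certificate*: at most $d+k$ members that have none.

The number $k$ may be far larger than the dimension, for instance when the test bodies are the images of one body under a finite group. The weak version of FAT HELLY in [3] tolerates a small error, but it uses this tolerance only for rounding and still allows $d+k$ members. This suggests a question that does not seem to have been considered: *how short can the certificate be made if the mixture is allowed to shrink a little?*

This paper answers the question up to absolute constants for certificate sizes between $2d$ and $\min\{ck,2^d\}$. In particular, for a fixed small relative loss $\varepsilon$ and $d^2/\varepsilon^4\le k\le\exp(\varepsilon^22^d/d)$, the optimal size is of order
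$$d\,\frac{\ln k}{\ln\ln k}.$$
Thus the contributions of $d$ and $k$, which add in the exact theorem, multiply in the approximate one. Random sampling would suggest the order $d\ln k$. The additional gain comes from a property of convexity: the restrictions of all support functions to $N$ vectors with sum zero lie close to a single subspace whose dimension is a small fraction of $N$.

The main results are stated in Section 2, where they are also compared with earlier work, and they are proved in Section 3. Section 4 treats more general families of Minkowski combinations and gives consequences for norms, metrics, and mixed volumes. Standard facts on convex bodies and on algorithms are taken from [19] and [6].

## 2. Approximate Helly-Type Problems and Main Results

As in [3], let $T^k=\{z\in\mathbb R^k:z\ge0,\ e^Tz=1\}$, where $e$ always denotes an all-ones vector. For $z=(\zeta_1,\dots,\zeta_k)^T\ge0$ put $A[z]=\sum_i\zeta_iA_i$. For $K_1,\dots,K_m\in\mathcal K^d$ and $I\subset M=\{1,\dots,m\}$ put $K_I=\bigcap_{i\in I}K_i$.

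For $h\ge d+1$, the *loss* $\varepsilon(d,k,h)$ is the infimum of the numbers $\varepsilon\in[0,1]$ for which the following holds for all $m$ and all $A_1,\dots,A_k,K_1,\dots,K_m\in\mathcal K^d$:

*If each $K_I$ with $|I|\le h$ contains a mixture, then $K_M$ contains a set $a+(1-\varepsilon)A[z]$ with $a\in\mathbb R^d$ and $z\in T^k$.*

By Helly's theorem, $\varepsilon=1$ has this property. The loss is nonincreasing in $h$, and by [3] it vanishes for $h\ge d+k$. For $2d\le h\le k/2$ set
$$\Delta=\Delta(d,k,h)=\sqrt{\frac{d\,\ln(k/h)}{h\,\ln(h/d)}}.$$

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that, for $d\ge2$ and $2d\le h\le k/2$,*
$$\varepsilon(d,k,h)\le\min\{1,C\Delta\}.$$
*If, in addition, $h\le\min\{ck,2^d\}$, then*
$$\varepsilon(d,k,h)\ge c\min\{1,\Delta\}.$$
*The lower bound holds even if all bodies are polytopes symmetric about the origin.*

Let $h(d,k,\varepsilon)$ be the least $h\ge d+1$ with $\varepsilon(d,k,h)\le\varepsilon$. This is the approximate Helly number.

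**Corollary 2.2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $d\ge2$, $0<\varepsilon\le\varepsilon_0$, and $k\ge d^2/\varepsilon^4$, and suppose that $\mu=\varepsilon^{-2}\ln k$ is at most $2^d/d$. Then $h(d,k,\varepsilon)$ lies between two positive absolute multiples of $d\mu/\ln\mu$.*

We use the same sufficiently large constant $C$ in all results. A pair $(h,\varepsilon)$ is called *admissible* for $d$ and $k$ if
$$2d\le h\le k/2\qquad\text{and}\qquad C\Delta(d,k,h)\le\varepsilon<1 .$$
The upper bound in Theorem 2.1 follows by duality from a statement on sublinear functions, that is, on support functions of convex bodies.

**Theorem 2.3.** *Let $(h,\varepsilon)$ be admissible. Let $u_1,\dots,u_N\in\mathbb R^d$ have sum $0$, let $\beta_1,\dots,\beta_N\in\mathbb R$, and let $f_1,\dots,f_k:\mathbb R^d\to\mathbb R$ be sublinear. Then there are weights $w_1,\dots,w_N\ge0$, at most $h$ of them nonzero, such that*
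$$\sum_jw_ju_j=0,\qquad\sum_jw_j\beta_j=\sum_j\beta_j,\tag{1}$$
*and*
$$(1-\varepsilon)\sum_jf_i(u_j)\le\sum_jw_jf_i(u_j)\le(1+\varepsilon)\sum_jf_i(u_j)\qquad(i=1,\dots,k).$$

For the algorithmic version, a $\mathcal V$-*polytope* is given as the convex hull of finitely many rational points, and an $\mathcal H$-*polytope* by finitely many rational linear inequalities.

**Short Fat Helly Problem.** The input consists of nonempty $\mathcal V$- or $\mathcal H$-polytopes $A_1,\dots,A_k$ and $\mathcal H$-polytopes $K_1,\dots,K_m$ in $\mathbb R^d$, and an admissible pair $(h,\varepsilon)$ with $\varepsilon$ rational. Find rational $a\in\mathbb R^d$ and $z\in T^k$ with $a+(1-\varepsilon)A[z]\subset K_M$, or find $I\subset M$ with $|I|\le h$ such that $K_I$ contains no mixture.

**Theorem 2.4.** SHORT FAT HELLY *has a randomized algorithm that is always correct and runs in expected polynomial time.*

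The closest earlier Helly-type results are exact and have Helly numbers linear in $k$. Besides [3], Sarkar, Xue, and Soberón [18] obtain the number $d+k$ for zonotopes with $k$ prescribed directions and prescribed volume, and for more general Minkowski sums. The quantitative theorems of De Loera *et al.* [4] allow a loss $\varepsilon$ and involve no test bodies. They rely on approximation by polytopes, and for the volume their Helly number grows like $\varepsilon^{-(d-1)/2}$ in fixed dimension.

Theorem 2.3 is related to the theorem of Althöfer [1] and Lipton and Young [12], by which $k$ averages of uniformly bounded functions can be reproduced up to an additive error $\varepsilon$ on $O(\varepsilon^{-2}\ln k)$ points. For norms and relative error, importance sampling in the manner of [11] gives $O(d\varepsilon^{-2}\ln k)$ points. If the $f_i$ are support functions of segments centered at the origin, the task is essentially $\ell_1$-sparsification. For that task Reis and Rothvoss [17], improving on Talagrand [21], obtain $O(d/\varepsilon^2)$ points regardless of $k$. Our lower bound shows that this does not carry over to arbitrary bodies.

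Several tools are borrowed. Sparsification by repeated partial coloring follows Reis and Rothvoss [16]; see [5] and its references for versions that preserve linear equations. The term $\ln(k/h)$ arises as in Spencer's theorem [20]. The extremal problem in Lemma 3.1 is a functional form of the one by which Petty [15] defined geominimal surface area. Shifts of densities $e^{-\|x\|}$ were used by Jambulapati *et al.* [8], adapting an argument of Pajor and Talagrand, to sparsify a sum of many norms. The main new ingredient is Lemma 3.2, which produces the factor $\ln(h/d)$.

The order of the loss for $h>\min\{ck,2^d\}$ is not determined here. Nor is Theorem 2.4 claimed in the oracle model of [3].

## 3. Short Certificates for FAT HELLY

This section contains the proofs of the results of Section 2. We use the following notation:

- $C_1,C_2,\dots$ are absolute constants, each at least $2$;
- $\|\cdot\|$ is the Euclidean norm, and $e_j$ is the $j$th standard basis vector;
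- $f_K$ is the support function of $K\in\mathcal K^d$;
- for given vectors $u_1,\dots,u_N$, we write $v(f)=(f(u_1),\dots,f(u_N))^T$ and $\sigma(f)=\sum_jf(u_j)$.

If the $u_j$ have sum $0$, then $\sigma(f)\ge0$ for every sublinear $f$, and adding a linear function to $f$ does not change $\sigma(f)$.

The proof of the upper bound starts from a long certificate and repeatedly deletes a quarter of it. Each deletion step can preserve a small multiple of $N$ linear equations exactly, so the point is to choose these equations well. They are obtained from the following random vector.

**Lemma 3.1.** *Let $u_1,\dots,u_N$ span $\mathbb R^d$ and have sum $0$. There is a sublinear function $p$, positive off the origin and with $\sigma(p)=d$, such that a random vector $W$ with density proportional to $e^{-p}$ satisfies*
$$\mathbb Ef(W)\le\sigma(f)\qquad\text{for every sublinear }f.$$
*In particular, $\mathbb EW=0$.*

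*Proof.* We minimize
$$\Phi(p)=\sigma(p)+\ln\int_{\mathbb R^d}e^{-p(y)}\,dy$$
over all sublinear $p$. If $p(y_0)\le0$ for some $y_0\ne0$, then $p$ is bounded above on a half-cylinder in direction $y_0$, and the integral diverges. Hence $\Phi(p)$ is finite precisely when $p$ is positive off the origin.

The origin is interior to $\operatorname{conv}\{u_1,\dots,u_N\}$, and any such $p$ is at most $\sigma(p)$ on this set. Thus $p(y)\le\kappa\sigma(p)\|y\|$, with $\kappa$ depending only on the $u_j$. It follows that $\Phi(p)\ge\sigma(p)-d\ln\sigma(p)-\kappa'$ for some $\kappa'$ independent of $p$. So $\Phi$ is bounded below, and $\sigma(p)$ is bounded along a minimizing sequence. The functions in this sequence are uniformly Lipschitz. A subsequence converges pointwise, and by Fatou's lemma its limit $p$ is a minimizer.

For sublinear $f$ and $s\ge0$ the function $p+sf$ is sublinear. The right derivative of $\Phi(p+sf)$ at $s=0$ equals $\sigma(f)-\mathbb Ef(W)$, and it must be nonnegative. Taking for $f$ a linear function and its negative gives $\mathbb EW=0$. Finally, $\Phi(sp)=s\sigma(p)-d\ln s+\text{const}$ is minimal at $s=1$, whence $\sigma(p)=d$. $\square$

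**Lemma 3.2.** *Let $u_1,\dots,u_N\in\mathbb R^d$ have sum $0$, and let $L=N/d\ge2$. There is a linear subspace $E\subset\mathbb R^N$ with $\dim E\le N/256$ such that every nonnegative sublinear function $f$ satisfies*
$$\operatorname{dist}(v(f),E)\le\frac{C_1\,\sigma(f)}{\sqrt{L\ln L}}.$$

*Proof.* We may assume that not all $u_j$ vanish. Apply Lemma 3.1 in their linear hull, so that $\sigma(p)\le d$. Set
$$\Lambda=L^{1/3},\qquad\tau=\frac{L\ln\Lambda}{512},\qquad J=\{j:p(u_j)\le512/L\}.$$
At most $N/512$ indices lie outside $J$. The density of $W+\tau u_j$ with respect to the law of $W$ is
$$\varphi_j(y)=\exp\bigl(p(y)-p(y-\tau u_j)\bigr).$$
Hence $\mathbb E\varphi_j(W)=1$, and subadditivity gives
$$0<\varphi_j\le e^{\tau p(u_j)}\le\Lambda\qquad(j\in J).$$

Let $\psi(y)\in\mathbb R^N$ have coordinates $\varphi_j(y)-1$ for $j\in J$ and $0$ otherwise. The positive semidefinite matrix $Q=\mathbb E[\psi(W)\psi(W)^T]$ has trace at most $\Lambda N$. So at most $N/512$ of its eigenvalues exceed $512\Lambda$. Let $E$ be spanned by the corresponding eigenvectors and by the $e_j$ with $j\notin J$. Then $\dim E\le N/256$, and
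$$x^TQx\le512\Lambda\qquad\text{for all unit vectors }x\perp E.\tag{2}$$

Now let $f\ge0$ be sublinear. If $\sigma(f)=0$ then $v(f)=0$, so assume that $\sigma(f)=1$. Then $\mathbb Ef(W)\le1$. Since $\mathbb EW=0$, Jensen's inequality yields
$$\tau f(u_j)\le\mathbb Ef(W+\tau u_j)=\mathbb E[\varphi_j(W)f(W)]\le\Lambda\qquad(j\in J).\tag{3}$$
Put $F=\min\{f,\Lambda\}$ and $g=\tau^{-1}\mathbb E[F(W)\psi(W)]$. The vector $g$ vanishes off $J$, and
$$g_j=\tau^{-1}\,\mathbb E\bigl[F(W+\tau u_j)-F(W)\bigr]\qquad(j\in J).$$
By (2) and the Cauchy–Schwarz inequality, $|x^Tg|\le\tau^{-1}\Lambda\sqrt{512\Lambda}$ for every unit vector $x\perp E$. That is,
$$\operatorname{dist}(g,E)\le\sqrt{512L}/\tau.\tag{4}$$

Define $r\in\mathbb R^N$ by $r_j=f(u_j)-g_j$ for $j\in J$ and $r_j=0$ otherwise. Then $v(f)-g-r\in E$. We bound $r$ in the maximum norm and in the $1$-norm.

Let $j\in J$. Subadditivity gives $F(y+\tau u_j)\le F(y)+\tau f(u_j)$, so $r_j\ge0$. Next consider
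$$D_j(y)=f(y+\tau u_j)-f(y).$$
This number is at most $f(y+\tau u_j)$ because $f\ge0$. It is also at most $\tau f(u_j)\le\Lambda$, by (3). Therefore $F(y+\tau u_j)\ge D_j(y)$. Using (3) once more, we obtain
$$\tau g_j\ge\mathbb Ef(W+\tau u_j)-2\,\mathbb Ef(W)\ge\tau f(u_j)-2.$$
Thus $\|r\|_\infty\le2/\tau$.

For the $1$-norm, consider $D_j(y)$ for all $j=1,\dots,N$. As $D_j(y)\le\tau f(u_j)$, the positive parts of these numbers sum to at most $\tau$. As $y$ is the average of the points $y+\tau u_j$, convexity gives $\sum_jD_j(y)\ge0$. Hence $\sum_j|D_j(y)|\le2\tau$. Since $|F(y+\tau u_j)-F(y)|\le|D_j(y)|$, it follows that $\|g\|_1\le2$ and $\|r\|_1\le3$.

Consequently $\|r\|^2\le\|r\|_\infty\|r\|_1\le6/\tau$. Together with (4), this gives
$$\operatorname{dist}(v(f),E)\le\frac{\sqrt{512L}}{\tau}+\sqrt{\frac6\tau}.$$
The assertion follows because $\tau=L\ln L/1536$ and $L\ge2$. $\square$

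The deletion step uses the partial coloring theorem of Lovett and Meka (Theorem 4 in the arXiv version of [13]).

**Proposition 3.3.** *Let $v_1,\dots,v_r\in\mathbb R^N$, let the thresholds $c_1,\dots,c_r\ge0$ satisfy $\sum_i\exp(-c_i^2/16)\le N/16$, and let $0<\eta<0.1$. There is a randomized algorithm, polynomial in $r$, $N$, and $1/\eta$, that finds with probability at least $0.1$ a point $x\in[-1,1]^N$ such that $|v_i^Tx|\le c_i\|v_i\|$ for all $i$, and $|x_j|\ge1-\eta$ for at least $N/2$ indices $j$.*

By compactness, such a point also exists for $\eta=0$.

**Lemma 3.4.** *Let $256d\le h\le k/2$ and $N>h$, and let $u_j$, $\beta_j$, $f_i$ be as in Theorem 2.3. There are weights $w_j\ge0$, at most $3N/4$ of them nonzero, that satisfy (1) and*
$$\Bigl|\sum_jw_jf_i(u_j)-\sigma(f_i)\Bigr|\le C_2\,\Delta\sqrt{h/N}\;\sigma(f_i)\qquad(i=1,\dots,k).$$

*Proof.* In view of (1), we may subtract linear functions from the $f_i$ and assume that $f_i\ge0$. Let $E$ be the subspace of Lemma 3.2.

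Apply Proposition 3.3 with $\eta=0$. Give threshold $0$ to a basis of $E$ and to the $d+1$ rows of the matrix with columns $(u_j^T,\beta_j)^T$. Give threshold $4\sqrt{\ln(32k/h)}$ to the orthogonal projections of $v(f_1),\dots,v(f_k)$ onto $E^\perp$. These thresholds are allowed because
$$\frac N{256}+(d+1)+\frac h{32}\le\frac N{16}.$$

Replacing $x$ by $-x$ if necessary, we may assume that at least $N/4$ coordinates of $x$ equal $-1$. Then $w=e+x$ is nonnegative, has at most $3N/4$ nonzero coordinates, and satisfies (1). Since $x\perp E$,
$$|v(f_i)^Tx|\le4\sqrt{\ln(32k/h)}\;\frac{C_1\sigma(f_i)}{\sqrt{(N/d)\ln(N/d)}}.$$
Finally, $\ln(32k/h)\le6\ln(k/h)$ and $\ln(N/d)\ge\ln(h/d)$, so $C_2=10C_1$ suffices. $\square$

*Proof of Theorem 2.3.* Take $C\ge\max\{50,16C_2\}$. If $h<256d$, then $\Delta^2>1/2048$, contrary to $C\Delta<1$. So $h\ge256d$.

As long as more than $h$ indices remain, apply Lemma 3.4, replace $(u_j,\beta_j)$ by $(w_ju_j,w_j\beta_j)$, and delete the indices of weight $0$. If $N_1,\dots,N_r$ are the numbers of indices before the successive steps, then $N_{l+1}\le3N_l/4$ and $N_r>h$. Hence
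$$\sum_{l=1}^r\sqrt{h/N_l}<\frac1{1-\sqrt{3/4}}<8.\tag{5}$$
The relative errors of the steps thus sum to at most $8C_2\Delta\le\varepsilon/2$. Altogether, each $\sigma(f_i)$ is multiplied by a number between $1-\varepsilon/2$ and $e^{\varepsilon/2}\le1+\varepsilon$. By positive homogeneity, the products of the successive weights have the required properties. $\square$

*Proof of Theorem 2.1, upper bound.* We may assume that $\varepsilon=C\Delta<1$. Suppose that $K_M$ contains no set $a+(1-\varepsilon)A[z]$ with $z\in T^k$. We construct a certificate of size at most $h$.

Write $f_z=\sum_i\zeta_if_{A_i}$. The inclusion $a+\lambda A[z]\subset K$ is equivalent to
$$q^Ta+\lambda f_z(q)\le f_K(q)\qquad(q\in\mathbb R^d).\tag{6}$$
For $\lambda=1-\varepsilon$, the inequalities (6) of $K_1,\dots,K_m$ have no common solution in $\mathbb R^d\times T^k$. Those of $K_1$ with $q=\pm e_1,\dots,\pm e_d$ already define a compact set. Hence some finite subsystem
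$$q_j^Ta+\lambda f_z(q_j)\le b_j\qquad(j=1,\dots,N)\tag{7}$$
has no solution.

This means that the polytope $\{(\lambda f_z(q_j)-b_j)_j:z\in T^k\}$ misses the polyhedral cone $\{(-q_j^Ta-s_j)_j:a\in\mathbb R^d,\ s\ge0\}$. Strict separation gives multipliers $y_j\ge0$ with
$$\sum_jy_jq_j=0,\qquad\lambda\sum_jy_jf_z(q_j)>\sum_jy_jb_j\quad(z\in T^k).\tag{8}$$
Conversely, any such multipliers show that (7) has no solution.

Apply Theorem 2.3 with $u_j=y_jq_j$, $\beta_j=y_jb_j$, and $f_i=f_{A_i}$. Then $\sum_jw_jy_jq_j=0$, and for all $z\in T^k$,
$$\sum_jw_jy_jf_z(q_j)\ge(1-\varepsilon)\sum_jy_jf_z(q_j)>\sum_jy_jb_j=\sum_jw_jy_jb_j.$$
So the inequalities (7) with $w_j>0$ have no solution for $\lambda=1$. They come from at most $h$ of the bodies $K_i$, and these bodies contain no common mixture. $\square$

For the lower bound we need a matrix game in which every sparse strategy is poor. Results of this kind are known; see [1] and [10]. We include a proof of the form needed here.

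**Lemma 3.5.** *Let $1\le t\le n$ be integers and let $\delta=\frac16\sqrt{t/n}$. There is a set $R\subset[-1,1]^n$ with the following properties:*

(i) *$0\in R$, $|R|\le C_3^{\,t}n$, and $e^T\rho=0$ for all $\rho\in R$.*

(ii) *For each $J\subset\{1,\dots,n\}$ with $|J|\le n/2$, some $\bar\rho\in\operatorname{conv}R$ has $\bar\rho_j\le-\delta$ for all $j\in J$.*

*Proof.* Let $\xi$ be uniformly distributed on $\{-1,1\}^n$. For every $x\in\mathbb R^n$ we have $\mathbb E(\xi^Tx)^4\le3\|x\|^4$. By symmetry and the Paley–Zygmund inequality, $\xi^Tx\le-\|x\|/2$ holds with probability at least $3/32$.

Split the coordinates into $t$ groups of size at most $2n/t$, and apply this estimate independently to each group. With probability at least $\alpha=(3/32)^t$ we obtain
$$\xi^Tx\le-\tfrac12\sqrt{t/(2n)}\,\|x\|_1.\tag{9}$$
By the $\varepsilon$-net theorem for half-spaces [14, Chapter 10], there is a set $\Xi\subset\{-1,1\}^n$ of size $O(n\alpha^{-1}\ln\alpha^{-1})$ that meets every closed half-space of probability at least $\alpha$. Thus, for each $x$, some $\xi\in\Xi$ satisfies (9).

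Let $R$ consist of $0$ and the vectors $\frac12\bigl(\xi-(e^T\xi/n)e\bigr)$ with $\xi\in\Xi$. Then (i) holds. For (ii) we may assume that $J\neq\emptyset$. If $\nu\in T^n$ is supported on $J$, then $x=\nu-e/n$ has $\|x\|_1\ge1$. Choose $\xi\in\Xi$ as in (9). The corresponding $\rho\in R$ satisfies $\rho^T\nu=\frac12\xi^Tx\le-\delta$. The minimax theorem now yields (ii). $\square$

*Proof of Theorem 2.1, lower bound.* The game of Lemma 3.5 can be realized by support functions in dimension of order $\ln n$. We place many copies of it in mutually orthogonal subspaces. Set
$$L=h/d,\qquad s=\lceil\log_2L\rceil+1,\qquad b=\lfloor d/s\rfloor,\qquad n=\lceil4h/b\rceil.$$
Since $2\le L\le2^{d-1}$, we have $2\le s\le d$ and $b\ge d/(2s)$. Therefore
$$4h\le bn\le5h,\qquad n\le8Ls+1\le\min\{40L\ln L,\ 33^{s-1}\}.$$
Assume that $k/h\ge(5C_3)^2$, and take $R$ and $\delta$ from Lemma 3.5 with
$$t=\min\left\{n,\left\lfloor\frac{\ln(k/(5h))}{\ln C_3}\right\rfloor\right\}\ge\min\left\{n,\frac{\ln(k/h)}{2\ln C_3}\right\}.$$
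Then $b|R|\le k$, and $\delta$ is at least a positive absolute multiple of $\min\{1,\Delta\}$.

Let $\theta=1/264$, and take a maximal set of unit vectors of $\mathbb R^s$ in which distinct $u,u'$ satisfy $\|u\pm u'\|\ge\theta$. The balls of radius $2\theta$ about these vectors and their negatives cover the shell $1-\theta\le\|x\|\le1$. The shell has at least $\theta$ times the volume of the unit ball, so the set has at least $132^{s-1}/4\ge n$ elements. With $\gamma=\theta^2/4$, we thus obtain unit vectors $u_1,\dots,u_n$ such that $|u_j^Tu_{j'}|\le1-2\gamma$ for $j\ne j'$.

For $\rho\in R$ let
$$P_\rho=\operatorname{conv}\{\pm(1+\gamma\rho_j)u_j:j=1,\dots,n\}.$$
Since $(1+\gamma)(1-2\gamma)\le1-\gamma$, we have
$$f_{P_\rho}(\pm u_j)=1+\gamma\rho_j.\tag{10}$$

Choose $b$ mutually orthogonal $s$-dimensional coordinate subspaces of $\mathbb R^d$, called *blocks*. A superscript $l$ denotes the copy of an object in block $l$. Put $\kappa=1+\gamma\delta/2$. The test bodies are the polytopes $b\kappa P^l_\rho$, repeated if necessary so that there are exactly $k$. The members of the family are
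$$K_{l,j}=\{x\in[-D,D]^d:|x^Tu_j^l|\le1\}\qquad(l=1,\dots,b;\ j=1,\dots,n),$$
where $D$ is so large that the cube contains all test bodies.

Select at most $h$ members, and let $J_l$ be the set of indices $j$ selected in block $l$. Since $bn\ge4h$, at least $b/2$ blocks have $|J_l|\le n/2$. For such a block, Lemma 3.5(ii) and (10) give a Minkowski convex combination $B_l$ of the $P^l_\rho$ with $f_{B_l}(\pm u^l_j)\le1-\gamma\delta$ for $j\in J_l$; put $\lambda_l=1+\gamma\delta$. For the other blocks put $B_l=P_0^l$ and $\lambda_l=1$.

By orthogonality, $\sum_l\lambda_lB_l$ lies in all selected slabs. Moreover $\sum_l\lambda_l\ge b\kappa$. Decrease the $\lambda_l$ proportionally until their sum equals $b\kappa$. The resulting set is a Minkowski convex combination of the test bodies, so it also lies in the cube. Thus any $h$ or fewer members contain a common mixture.

On the other hand, suppose that $a+\lambda A[z]$ lies in all members, where $z=(\zeta_{l,\rho})$. By symmetry we may take $a=0$. Then (10) gives
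$$\lambda b\kappa\sum_{\rho\in R}\zeta_{l,\rho}(1+\gamma\rho_j)\le1\qquad\text{for all }l,j.$$
Averaging over $j$ and $l$, and using $e^T\rho=0$, we get $\lambda\kappa\le1$. Hence $\varepsilon(d,k,h)\ge1-1/\kappa\ge\gamma\delta/3$. $\square$

*Proof of Corollary 2.2.* Fix $\kappa>0$ and put $h=\lceil\kappa d\mu/\ln\mu\rceil$. If $\varepsilon_0$ is small enough in terms of $\kappa$, then $\mu$ and $k$ are so large that
$$2d\le h\le d\mu\le\sqrt k\,\ln k\le k^{3/4}\le \min\{c,\tfrac12\}\,k,\qquad\tfrac12\ln\mu\le\ln(h/d)\le\ln\mu.$$
Also $h\le d\mu\le2^d$. So both parts of Theorem 2.1 apply, and
$$\varepsilon^2/(8\kappa)\le\Delta^2\le2\varepsilon^2/\kappa.$$
A large absolute value of $\kappa$ gives $\varepsilon(d,k,h)\le\varepsilon$. A small one gives $\varepsilon(d,k,h)>\varepsilon$, provided that $\varepsilon_0<c$. Monotonicity in $h$ completes the proof. $\square$

The algorithm does not have to compute the function $p$ of Lemma 3.1. Once the subspace of Lemma 3.2 is known to exist, semidefinite programming finds a substitute for it.

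*Proof of Theorem 2.4.* Translate the $A_i$ so that they contain the origin. Let $q_j^Tx\le b_j$, $j\in J_0$, be all the inequalities defining $K_1,\dots,K_m$. As in [3, Lemma 3.8], compute the numbers $f_{A_i}(q_j)\ge0$ by linear programming. Denote by $S(J,\lambda)$ the linear system (7) with $j\in J$ and $z\in T^k$. If $S(J_0,1-\varepsilon)$ is feasible, output a solution.

Otherwise we maintain an infeasible system $S(J,\lambda)$. While $N=|J|>h$, let $\delta_N$ be a rational number of polynomial size between $C_4\Delta\sqrt{h/N}$ and twice this value. Below we describe a polynomial-time trial that finds, with probability bounded away from $0$, a set $J'\subset J$ such that $|J'|\le3N/4$ and $S(J',\lambda/(1-\delta_N))$ is infeasible. Success is checked by linear programming, and the trial is repeated until it succeeds.

By (5), the numbers $\delta_N$ used in all rounds sum to at most $16C_4\Delta$, which is at most $\varepsilon$ if $C\ge16C_4$. We therefore end with $|J|\le h$ and $\lambda\le1$. Then $S(J,1)$ is infeasible too, and $J$ yields the certificate. Only $J$ and $\lambda$ pass from one round to the next, so all numbers keep polynomial size.

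The trial has three steps.

First compute multipliers $y_j$ satisfying (8), and put $u_j=y_jq_j$ and $\beta_j=y_jb_j$. Among the vectors $(u_j^T,\beta_j)^T$ choose a basis of their linear hull, indexed by $B$, in which all of them have coordinates in $[-2,2]$. Such a basis is found by exchanging basis vectors as long as this more than doubles the absolute value of the determinant [2]. This can happen only polynomially often. Let $X$ be the matrix of these coordinates. Its columns indexed by $B$ form an identity matrix, and (1) is equivalent to $X(w-e)=0$.

Second, put $v_i=v(f_{A_i})/\sigma(f_{A_i})\in T^N$, ignoring those $i$ with $v(f_{A_i})=0$. Following the semidefinite relaxation for outer radii in [22], minimize $\max_iv_i^TPv_i$ over all symmetric matrices $P$ with eigenvalues in $[0,1]$ and trace at least $255N/256$. Write $L=N/d$. The projection onto $E^\perp$ from Lemma 3.2 shows that the optimum is at most $C_1^2/(L\ln L)$. The eigenvectors of $P$ with eigenvalue below $1/2$ span a space of dimension at most $2N/256$, whose squared distance from $v_i$ is at most $2v_i^TPv_i$. Solving the program [6] and diagonalizing $P$ to inverse-polynomial accuracy therefore gives a rational subspace $E'$ with
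$$\dim E'\le\frac{3N}{256},\qquad\operatorname{dist}(v_i,E')\le\frac{2C_1}{\sqrt{L\ln L}}.$$

Third, run the algorithm of Proposition 3.3 with $\eta=N^{-4}$. Give threshold $0$ to a basis of $E'$, to the rows of $X$, and to the $e_j$ with $j\in B$. Give threshold $4\sqrt{\ln(32k/h)}$ to the projections of the $v_i$ onto $E'^\perp$. Since $N>h\ge256d$, we have $3N/256+2(d+1)+h/32\le N/16$, as required. After a change of sign, at least $N/4$ coordinates of $x$ are at most $-1+\eta$. Let $J'$ consist of the other indices.

To see that $J'$ works, put $w_j=1+x_j$ on $J'$ and $w_j=0$ elsewhere. The entries of $X(w-e)$ have absolute value at most $2N^{-3}$. Subtract them from the weights indexed by $B$, which were equal to $1$. Now $w$ is nonnegative, is supported on $J'$, and satisfies (1) exactly. As in Lemma 3.4,
$$v_i^Tw\ge1-2C_2\Delta\sqrt{h/N}-2N^{-3}.$$
Since $\Delta\sqrt{h/N}\ge1/N$, the right side is at least $1-\delta_N$ for a suitable $C_4$. Thus the multipliers $w_jy_j$ prove that $S(J',\lambda/(1-\delta_N))$ is infeasible. The same correction absorbs errors of order $N^{-4}$ in the coordinates of $x$, so $x$ is needed only to that precision. $\square$

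## 4. Extending the Approximate Theorem

Theorem 2.3 is two-sided, and its weights serve all nonnegative combinations of $f_1,\dots,f_k$ at once. It therefore applies to all three relations considered in [3, Theorem 4.1], and it allows arbitrary convex restrictions on the coefficients.

**Theorem 4.1.** *Let $A_1,\dots,A_k\in\mathcal K^d$, let $Z\subset[0,\infty)^k$ be convex, let $\mathcal F\subset\mathcal K^d$ be finite and nonempty, and let $(h,\varepsilon)$ be admissible. With $a$ ranging over $\mathbb R^d$ and $z$ over $Z$, the following hold:*

(i) *If any $h$ or fewer members of $\mathcal F$ contain a common set $a+A[z]$, then all members contain a common set $a+(1-\varepsilon)A[z]$.*

(ii) *If any $h$ or fewer members lie in a common set $a+A[z]$, then all members lie in a common set $a+(1+\varepsilon)A[z]$.*

(iii) *If any $h$ or fewer members meet a common set $a+A[z]$, then all members meet a common set $a+(1+\varepsilon)A[z]$.*

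*Proof.* Choose one suitable $z$ for each subfamily in the hypothesis, and replace $Z$ by the convex hull of these finitely many points. Then $Z$ is a polytope, and the proof of the upper bound in Theorem 2.1, with $Z$ in place of $T^k$, gives (i).

The set $a+\lambda A[z]$ contains $K$ if and only if
$$q^Ta+\lambda f_z(q)\ge f_K(q)\qquad(q\in\mathbb R^d),$$
and it meets $K$ if and only if
$$q^Ta+\lambda f_z(q)\ge-f_K(-q)\qquad(q\in\mathbb R^d).$$
In both cases the inequalities with $q=\pm e_1,\dots,\pm e_d$ bound $a$. Suppose that the conclusion of (ii) or (iii) fails. Compactness and separation then give finitely many of these inequalities, with normals $q_j$ and right sides $b_j$, and multipliers $y_j\ge0$ such that
$$\sum_jy_jq_j=0,\qquad(1+\varepsilon)\sum_jy_jf_z(q_j)<\sum_jy_jb_j\quad(z\in Z).$$
Theorem 2.3 provides weights, at most $h$ of them nonzero, with $\sum_jw_jy_jq_j=0$ and $\sum_jw_jy_jf_z(q_j)<\sum_jw_jy_jb_j$ for all $z\in Z$. So at most $h$ of the inequalities are already inconsistent for $\lambda=1$. This contradicts the hypothesis. $\square$

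The first example is an approximate counterpart of the volume theorems of [18].

**Example 4.2.** *Let $A_1,\dots,A_k$, $\mathcal F$, and $(h,\varepsilon)$ be as in Theorem 4.1. If any $h$ or fewer members of $\mathcal F$ contain a common set $a+A[z]$, $z\ge0$, of volume at least $1$, then all members contain a common set of this form of volume at least $(1-\varepsilon)^d$.*

*Proof.* By the Brunn–Minkowski theorem, the vectors $z\ge0$ for which $A[z]$ has volume at least $1$ form a convex set. Apply Theorem 4.1(i). $\square$

In the next example the exact theorem of [3] gives the bound $d+2^dd!$.

**Example 4.3.** *Let $d\geq2$, and let the test bodies be the images of one convex body under all signed permutations of the coordinates. For $0<\varepsilon<1$, the three statements of Theorem 4.1 hold for their mixtures with some $h=O(d^2/\varepsilon^2)$.*

*Proof.* Here $k=2^dd!$, so $\ln k\le d\ln(2d)$. Put $h=\lceil C^2d^2/\varepsilon^2\rceil$. If $h\le k/2$, then $\ln(h/d)\ge\ln(2d)$ gives $C\Delta\le\varepsilon$, and Theorem 4.1 applies. Otherwise $d+k\le3h$, and the exact statements [3, Theorem 4.1] apply with $3h$ in place of $h$. $\square$

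Theorem 2.3 also has consequences in which no intersections appear.

**Example 4.4.** *Let $(h,\varepsilon)$ be admissible for $d$ and $k$.*

(i) *Given finitely many vectors in $\mathbb R^d$ and $k$ seminorms, at most $h$ of the vectors can be reweighted so that the total length in each seminorm is preserved up to a factor $1\pm\varepsilon$.*

(ii) *Given a graph on $d$ vertices with nonnegative edge weights, and $k$ metrics on its vertex set, some reweighted subgraph with at most $h$ edges preserves the weighted total edge length in each metric up to a factor $1\pm\varepsilon$.*

*Proof.* For (i), apply Theorem 2.3 to the vectors together with their negatives, and average the two weights that each vector receives.

For (ii), represent an edge $\{i,j\}$ of weight $\omega$ by $\omega(e_i-e_j)$. Represent a metric by the seminorm $x\mapsto\max_\phi\phi^Tx$, where $\phi$ ranges over the $1$-Lipschitz functions on the vertices that vanish at the first vertex. Its value at $e_i-e_j$ is the distance between $i$ and $j$, so (i) applies. $\square$

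Finally, Minkowski's existence theorem turns Theorem 2.3 into a statement on mixed volumes.

**Example 4.5.** *Let $d\ge2$, let $P$ be a $d$-dimensional polytope in $\mathbb R^d$, let $A_1,\dots,A_k\in\mathcal K^d$, and let $(h,\varepsilon)$ be admissible. There is a $d$-dimensional polytope $P'$ with at most $h+2d$ facets, whose outer normals are among those of $P$, such that*
$$|V(P',\dots,P',A_i)-V(P,\dots,P,A_i)|\le2\varepsilon\,V(P,\dots,P,A_i)\qquad(i=1,\dots,k).$$

*Proof.* Let the $u_j$ be the outer unit facet normals of $P$, multiplied by the areas of the facets. Their sum is $0$, and $\sigma(f_A)=d\,V(P,\dots,P,A)$. Take the weights given by Theorem 2.3.

By Steinitz's theorem, some $2d$ or fewer of the $u_j$ positively span $\mathbb R^d$, and so they have a linear dependence with positive coefficients. Add a small multiple of this dependence to the weights. The relative errors remain at most $2\varepsilon$; note that $\sigma(f_{A_i})=0$ only if $A_i$ is a point, in which case there is no error. The vectors $w_ju_j$ with $w_j>0$ now span $\mathbb R^d$ and have sum $0$. By Minkowski's existence theorem [19], they are the area-weighted facet normals of a polytope $P'$. $\square$

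## References

1. I. Althöfer, On sparse approximations to randomized strategies and convex combinations, *Linear Algebra Appl.* 199 (1994), 339–355.
2. B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing, *J. Comput. System Sci.* 74 (2008), 97–114.
3. A. Brieden and P. Gritzmann, On Helly's theorem: Algorithms and extensions, *Discrete Comput. Geom.* 17 (1997), 393–410.
4. J.A. De Loera, R.N. La Haye, D. Rolnick, and P. Soberón, Quantitative combinatorial geometry for continuous parameters, *Discrete Comput. Geom.* 57 (2017), 318–334.
5. O. Friedland, Variational sparsification, functional Helly theorems, and distance to the cube, arXiv:2610.36917, 2026.
6. M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, Berlin, 1988.
7. E. Helly, Über Mengen konvexer Körper mit gemeinschaftlichen Punkten, *Jahresber. Deutsch. Math.-Verein.* 32 (1923), 175–176.
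8. A. Jambulapati, J.R. Lee, Y.P. Liu, and A. Sidford, Sparsifying sums of norms, *Proc. 64th IEEE Symposium on Foundations of Computer Science*, 2023; arXiv:2305.09049.
9. V. Klee, The critical set of a convex body, *Amer. J. Math.* 75 (1953), 178–188.
10. P. Klein and N.E. Young, On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms, *SIAM J. Comput.* 44 (2015), 1154–1172.
11. M. Langberg and L.J. Schulman, Universal $\varepsilon$-approximators for integrals, *Proc. 21st ACM–SIAM Symposium on Discrete Algorithms*, 2010, pp. 598–607.
12. R.J. Lipton and N.E. Young, Simple strategies for large zero-sum games with applications to complexity theory, *Proc. 26th ACM Symposium on Theory of Computing*, 1994, pp. 734–740.
13. S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, *SIAM J. Comput.* 44 (2015), 1573–1582; arXiv:1203.5747.
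14. J. Matoušek, *Lectures on Discrete Geometry*, Springer-Verlag, New York, 2002.
15. C.M. Petty, Geominimal surface area, *Geom. Dedicata* 3 (1974), 77–97.
16. V. Reis and T. Rothvoss, Linear size sparsifier and the geometry of the operator norm ball, *Proc. 31st ACM–SIAM Symposium on Discrete Algorithms*, 2020.
17. V. Reis and T. Rothvoss, Linear-size $\ell_1$ sparsifiers, arXiv:2606.28147, 2026.
18. S. Sarkar, A. Xue, and P. Soberón, Quantitative combinatorial geometry for concave functions, *J. Combin. Theory Ser. A* 182 (2021), 105465.
19. R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edn., Cambridge University Press, Cambridge, 2014.
20. J. Spencer, Six standard deviations suffice, *Trans. Amer. Math. Soc.* 289 (1985), 679–706.
21. M. Talagrand, Embedding subspaces of $L_1$ into $\ell_1^N$, *Proc. Amer. Math. Soc.* 108 (1990), 363–369.
22. K. Varadarajan, S. Venkatesh, Y. Ye, and J. Zhang, Approximating the radii of point sets, *SIAM J. Comput.* 36 (2007), 1764–1776.
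23. P. Vincensini, Sur une extension d'un théorème de M. J. Radon sur les ensembles de corps convexes, *Bull. Soc. Math. France* 67 (1939), 115–119.
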